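# Euclidean Random Matrices in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the density of states of the Gaussian kernel matrix of $n$ uniform points on a $d$-dimensional sphere, and of its graph Laplacian, when $d\to\infty$ and $n$ is at least exponential in $d$. This includes the large-dimensional limit of the Euclidean random matrices of Mézard, Parisi and Zee. As the bandwidth increases, the kernel matrix passes through three regimes. It has first the spectrum of a Lévy matrix with independent entries, then a semicircular spectrum, and finally a free semistable one. The last law is log-periodic in $n$, and becomes free stable when $n$ is super-exponential. The two transitions are condensation transitions, one for the distances between the points and one for the eigenvalues of the kernel operator.

## 1. Introduction

Given random points $x_1,\dots,x_n$, a kernel $K$ and a real number $u$, the associated Euclidean random matrix is

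$$M_{ij}=K(x_i,x_j)\quad(i\ne j),\qquad M_{ii}=-u\sum_{j\ne i}K(x_i,x_j).\tag{1}$$

For $u=0$ this is the kernel matrix of statistics with its diagonal removed. For $u=1$ it is minus the graph Laplacian. Mézard, Parisi and Zee [18] posed the problem of computing its density of states, with the Gaussian kernel as their main example.

In fixed dimension, the density of states is known through its moments [7] and through expansions at low and high density [18]. A closed equation is obtained if the sampled eigenfunctions of the kernel are treated as independent Gaussian vectors [18, 23]. For $u=0$, the Stieltjes transform $g(z)$ then solves

$$-\frac1g=z+\frac1n\sum_\theta\frac{\theta^2g}{1+\theta g},\tag{2}$$

where $\theta$ runs over the eigenvalues of $n$ times the kernel operator. This is an approximation, and its range of validity has been unclear.

In high dimension, limit laws of the form (2) have been proved for $n\asymp d$ [12, 16] and for $n$ polynomial in $d$ [15, 17, 19]. Those proofs reduce the kernel to polynomials of bounded degree. For the threshold kernel of a sparse geometric graph with edge density $p$, Cao and Zhu [11] recover the Erdős–Rényi limits. They assume $d\gtrsim np\log(1/p)$ when $np\to\infty$, and $d\gg\log n$ when $np$ is constant. To our knowledge, no limit law was known for the Gaussian kernel with $d\to\infty$ and $d=O(\log n)$. There the relevant degrees are at least of order $d$, and the entries vary over exponentially many scales.

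We solve this case, apart from two critical values of the bandwidth. The starting point is the analysis of kernel density estimation by Biroli and Mézard [6]. They observed that, for $n=e^{\alpha d}$, a sum of kernel values is the partition function of a Random Energy Model (REM) [3, 14]. It can therefore condense on a few nearest neighbours. Each row of $M$ is such a model. We show that the condensation of its squared entries decides whether (2) is valid, and that a dual condensation takes place among the eigenvalues $\theta$.

Section 2 describes the answer informally. Sections 3 to 5 contain the definitions and theorems, and Sections 6 and 7 the proofs.

## 2. A high-level overview: the three spectral regimes

### 2.1 A simple example: flat space

Take points of density $\rho$ in $\mathbb R^d$ and the kernel $e^{-|x-y|^2/2h^2}$. Label each distance by the mean number $s$ of points in a ball of that radius. For large $d$ and $s$ of order one, the kernel is proportional to $s^{-1/m}$, where

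$$m=2\pi e\,h^2\rho^{2/d}.$$

This is the stability index of the REM. A row sum condenses when $m<1$, which is the glass transition of [6]. The sum of the squares of a row condenses when $m<2$.

Now label each wave vector by the number $s$ of lower modes per data point. The Fourier transform of the kernel is again Gaussian, and is proportional to $s^{-1/\hat m}$, where

$$m\,\hat m=e^2.$$

Since $e^2>4$, the conditions $m<2$ and $\hat m<2$ are separated by a gap. After centring and scaling, the limit laws are as follows.

| Range | Kernel matrix ($u=0$) | Laplacian ($u=1$) |
|---|---|---|
| $m<2$ | Lévy matrix of index $m$ | Laplacian of that Lévy matrix |
| $2<m<e^2/2$ | semicircle | semicircle $\boxplus$ Gaussian |
| $m>e^2/2$ | free stable of index $e^2/m$ | Gaussian |

Here $\boxplus$ denotes free convolution.

### 2.2 Short overview of the main results

The same three regimes occur on the sphere with $n=e^{\alpha d}$. The eigenvalues of the kernel operator then form a geometric sequence of highly degenerate levels. In the third regime the limit law depends on where $n$ falls between the dimensions of two such levels, so $\alpha$ and $h$ alone do not determine it.

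Equation (2) gives the correct limit in the second and third regimes. It fails in the first, where it predicts a semicircle.

The proofs use one geometric fact twice: in large dimension, a sum of several random vectors from a ball almost always leaves the ball. In position space this removes short cycles among near neighbours. In momentum space it removes correlations among low modes.

## 3. General setup

### 3.1 Data and spherical harmonics

Limits are taken as $d\to\infty$. We set $\alpha=(\log n)/d$ and assume $\liminf\alpha>0$. We allow $\alpha\to\infty$ at any speed. The points $x_i$ are independent, with the uniform law $\omega$ on $S^d\subset\mathbb R^{d+1}$.

For a random symmetric matrix $A$, the density of states $\mu(A)$ is the expectation of its empirical eigenvalue distribution. Stieltjes transforms are $g(z)=\int(t-z)^{-1}\mu(dt)$. Scalars added to matrices denote multiples of the identity.

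For a function $f$ on $[-1,1]$, put

$$\langle f\rangle=\int f(x\cdot y)\,\omega(dy),\qquad \|f\|_q=\big(n\langle|f|^q\rangle\big)^{1/q},\qquad T_f\phi(x)=n\int f(x\cdot y)\phi(y)\,\omega(dy),$$

and let $\|f\|_\infty=\sup|f|$.

Let $P_j$ be the Gegenbauer polynomials, with $|P_j|\le P_j(1)=1$. The harmonics of degree $j$ have dimension $N_j=1/\langle P_j^2\rangle$, and

$$D_j:=N_0+\dots+N_j=\frac{2j+d}{j+d}\binom{j+d}{d},\qquad D_{-1}=0.\tag{3}$$

The operator $T_f$ acts on degree $j$ by the scalar $\theta_j=n\langle fP_j\rangle$, and

$$f=\sum_j\theta_j\frac{N_j}{n}P_j,\qquad \|f\|_2^2=\sum_j\theta_j^2\frac{N_j}n.\tag{4}$$

Every product of the $P_j$ is a convex combination of the $P_j$ [22].

### 3.2 Class of kernels and their two profiles

We take $K(x,y)=K(x\cdot y)$, which may depend on $d$. We assume that $K$ is continuous, positive and nondecreasing, and that $\lambda_j=\langle KP_j\rangle$ is positive and nonincreasing in $j$.

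Define $\tau(s)$ for $0<s\le n$ by $n\,\omega\{y:x\cdot y\ge\tau(s)\}=s$. The *position profile* $k$ and the *momentum profile* $\hat k$ are given by

$$K(\tau(s))=a\,k(s),\qquad n\lambda_j=\hat a\,\hat k(s)\quad\text{for }D_{j-1}<ns\le D_j.$$

The scales $a,\hat a$ are fixed by $k(1)=\hat k(1)=1$, and $k(s)=0$ for $s>n$. Both profiles are nonincreasing, and

$$v^2:=\|K\|_2^2=a^2\int_0^\infty k^2=\hat a^2\int_0^\infty\hat k^2.$$

**Definition.** A sequence of profiles $k$ is *condensed, with limit $p$,* if it converges almost everywhere to a finite function $p$ and $\lim_{S\to\infty}\limsup_d\int_S^\infty k^2=0$. It is *spread* if $\int_0^Sk^2\big/\int_0^\infty k^2\to0$ for every $S$.

### 3.3 The limit laws

Let $p\ge0$ be nonincreasing on $(0,\infty)$, with $\int_1^\infty p^2<\infty$.

**Independent entries.** Let $s_{ij}=s_{ji}$ be independent and uniform on $[0,n]$. Form the matrix (1) from the entries $p(s_{ij})$ and add $u\int_1^np$. Its density of states has a limit $\mathcal L_u[p]$, as shown in Section 6.3. For $u=0$ and $p(s)=s^{-1/m}$, this is the law of Lévy matrices [4, 8, 13]. Laplacians of this type are studied in [10].

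**Semicircular laws.** Let $\mathcal S_u$ be the free convolution of the semicircle law of variance one with $\mathcal N(0,u^2)$. Its Stieltjes transform solves [20]

$$g=\mathbb E\,(uZ-z-g)^{-1},\qquad Z\sim\mathcal N(0,1).\tag{5}$$

**Freely infinitely divisible laws.** For each real $\gamma$ and finite measure $\varsigma$, there is a unique probability law for which $F=-1/g$ satisfies

$$z=F+\gamma+\int\frac{1+\theta F}{F-\theta}\,\varsigma(d\theta).$$

The law determines $(\gamma,\varsigma)$ [5] and depends continuously on this pair in the weak topology [2]. We define $\mathcal F[p]$ by

$$-\frac1g=z+\int_0^\infty\Big(\frac{p(s)^2g}{1+p(s)g}-p(s)\mathbf 1_{s<1}\Big)ds.\tag{6}$$

This is the case where $\varsigma$ is the image of $\frac{p^2}{1+p^2}ds$ under $p$, and $\gamma=\int(\frac p{1+p^2}-p\mathbf 1_{s>1})\,ds$.

## 4. Results

**Theorem 1.** *Fix $u\in\mathbb R$. The following limits hold weakly.*

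*(i) If $k$ is condensed with limit $p$, then*
$$\mu\Big(M/a+u\int_1^\infty k\Big)\to\mathcal L_u[p].$$

*(ii) If $k$ and $\hat k$ are both spread, then*
$$\mu\big((M+u(n-1)\lambda_0)/v\big)\to\mathcal S_u.$$

*(iii) If $\hat k$ is condensed with limit $p$, and $u=0$, then*
$$\mu\Big(M/\hat a+\int_0^1\hat k\Big)\to\mathcal F[p].$$

*(iv) Suppose that $\hat k$ is condensed with $\int_0^1p^2=\infty$, that $k$ is spread, and that $n\lambda_0^2/v^2\to0$. Then*
$$\mu\big((M+u(n-1)\lambda_0)/v\big)\to\mathcal N(0,u^2).$$

For $u=0$, resampling one point changes $M$ by rank at most two. By the bounded differences inequality, the empirical distributions then also converge in probability.

## 5. A detailed example: the Gaussian kernel

### 5.1 Phase diagram

The Gaussian kernel of bandwidth $h$, applied to the points $\sqrt d\,x_i$, is $K(t)=e^{-d(1-t)/h^2}$. Define $\kappa>0$ by

$$H(\kappa):=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa=\alpha,$$

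and set

$$m=\lim h^2e^{\alpha}\sqrt{e^{2\alpha}-1},\qquad \hat m=\lim\frac{\log(1+1/\kappa)}{\operatorname{arsinh}\big((\kappa+\frac12)h^2\big)}.\tag{7}$$

**Theorem 2.** *Suppose that $\alpha$ has a limit in $(0,\infty]$ and that $m$ exists in $(0,\infty)$. Then $\hat m$ exists in $(0,\infty)$, and $\max(m,\hat m)>2$. With the normalizations of Theorem 1, the limit laws are as follows.*

1. *If $m<2$, the limit is $\mathcal L_u[s^{-1/m}]$.*
2. *If $m>2$ and $\hat m>2$, the limit is $\mathcal S_u$.*
3. *If $\hat m<2$, the limit is $\mathcal N(0,u^2)$ for $u\ne0$, and $\mathcal F[p]$ for $u=0$.*

*In case 3, if $\alpha\to\infty$ then $\hat m=e^2/m$ and $p(s)=s^{-1/\hat m}$. If $\alpha$ stays finite, let $q=\lim(1+1/\kappa)$ and define $J$ by $D_{J-1}<n\le D_J$. Convergence for $u=0$ then holds along every subsequence on which $D_J/n\to\varphi\in[1,q]$, with*

$$p(s)=q^{-i/\hat m}\qquad\text{for }\varphi q^{i-1}<s\le\varphi q^i,\quad i\in\mathbb Z.\tag{8}$$

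For fixed $\alpha$, the transitions $m=2$ and $\hat m=2$ occur at

$$h_L^2=G(e^\alpha),\qquad h_F^2=G(1+2\kappa),\qquad G(y)=\frac2{y\sqrt{y^2-1}}.\tag{9}$$

For example, $\alpha=0.1$ gives $h_L\approx1.96$ and $h_F\approx2.58$. The condition $m=2$ is the boundary of the stable regime in [3]. It differs from the variance criterion used to define $h_{CLT}$ in [6].

The Lévy measure of (8) has atoms of masses $\varphi(1-1/q)q^i$. Affine maps preserve these masses. Distinct values of $\varphi\in[1,q)$ therefore give laws of different shapes, and the oscillation in $n$ cannot be normalized away.

For $p(s)=s^{-1/\hat m}$, equation (6) is that of a free stable law:

$$-\frac1g=z-\frac{\pi\hat m}{\sin\pi\hat m}\,g^{\hat m-1}+\frac{\hat m}{1-\hat m}.$$

At $\hat m=1$ it reads $-1/g=z+\log g$.

### 5.2 The model of Mézard, Parisi and Zee

**Corollary 3.** *Let $\mu_d$ be the infinite-volume density of states of (1), for uniform points of density $\rho$ in a periodic box in $\mathbb R^d$ and the kernel $e^{-|x-y|^2/2h^2}$. Suppose that $2\pi e\,h^2\rho^{2/d}\to m\in(0,\infty)\setminus\{2,e^2/2\}$. After centring and scaling, $\mu_d$ converges to the law given by Theorem 2 for $\alpha\to\infty$, with $\hat m=e^2/m$.*

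## 6. Proofs

### 6.1 Perturbation bounds

Let $\operatorname{dist}(\mu,\nu)$ be the supremum of $\int\phi\,d(\mu-\nu)$ over functions whose Lipschitz constant and total variation are at most one. This is a complete metric for weak convergence. Interlacing and the Hoffman–Wielandt inequality give

$$\operatorname{dist}(\mu(A),\mu(B))\le\min\Big\{\frac{\mathbb E\operatorname{rank}(A-B)}n,\ \Big(\frac{\mathbb E\|A-B\|_F^2}n\Big)^{1/2}\Big\}.\tag{10}$$

Write $M[f]$ for the matrix (1) with kernel $f$, plus $u(n-1)\langle f\rangle$. The off-diagonal entries in one row are independent. Hence $\mathbb E\|M[f]\|_F^2\le n(1+u^2)\|f\|_2^2$, and

$$\operatorname{dist}\big(\mu(M[f]),\mu(M[\tilde f])\big)\le\sqrt{1+u^2}\,\|f-\tilde f\|_2.\tag{11}$$

### 6.2 Two geometric lemmas

The overlap $t=x\cdot y$ has density $c_d(1-t^2)^{d/2-1}$, with $c_d\asymp\sqrt d$. Integrating $t$ against this density gives

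$$\Omega(\tau):=\mathbb P(t\ge\tau)=\frac{c_d(1-\tau^2)^{d/2}}{d\,\bar t(\tau)},\qquad \bar t(\tau)=\mathbb E[t\mid t\ge\tau]\in[\tau,1].\tag{12}$$

Since $\liminf\alpha>0$, it follows that $\tau(s)$ is bounded away from zero and

$$1-\tau(s)^2=e^{-2\alpha}(1+o(1)),\tag{13}$$

uniformly for $s$ in compact subsets of $(0,\infty)$.

Conditionally on $t\ge\tau(S)$, we have $t=\tau(s)$ with $s$ uniform on $[0,S]$. Thus $(1-t)/(1-\tau(S))\to1$ in probability, and $\bar t(\tau(S))=\tau(S)+o(1)$.

The first lemma is a spherical form of the tree approximation used by Penrose [21].

**Lemma 4 (position space).** *Fix $S>0$ and $\ell\ge2$, and put $\tau=\tau(S)$. Let $y_0,y_1,\dots$ be a Markov chain in which $y_{i+1}$ is uniform on $\{y:y\cdot y_i\ge\tau\}$. Then $\mathbb P(y_0\cdot y_\ell\ge\tau)\to0$.*

*Proof.* Put $b_i=1-y_0\cdot y_i$ and $t_i=y_i\cdot y_{i+1}$. Then

$$b_{i+1}=(1-t_i)+t_ib_i-\sqrt{(1-t_i^2)\,b_i(2-b_i)}\;\zeta_i,\qquad\mathbb E\zeta_i^2=1/d.$$

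By induction, $b_\ell/(1-\tau)=1+\tau+\dots+\tau^{\ell-1}+o(1)$ in probability. Since $\tau$ is bounded away from zero, this exceeds one with probability tending to one. $\square$

**Lemma 5 (momentum space).** *Let $d\ge4$ and $J\ge1$. If $f$ has degree at most $J$, then*
$$\|f\|_4^4\le\frac{18}d\,\|T_f\|^4\Big(\frac{D_J}n\Big)^3.$$

*Proof.* Let $\Phi=D_J^{-1}\sum_{j\le J}N_jP_j$, and write $\Phi^3=\sum_l\pi_lP_l$, where $(\pi_l)$ is a probability distribution. All the averages $\langle P_{j_1}P_{j_2}P_{j_3}P_{j_4}\rangle$ are nonnegative. So (4) gives

$$\|f\|_4^4\le\|T_f\|^4\,\frac{D_J^4}{n^3}\langle\Phi^4\rangle=\|T_f\|^4\Big(\frac{D_J}n\Big)^3\sum_{l\le J}\pi_l.$$

Put $\Lambda_l=l(l+d-1)$. The differential equation of $P_l$ gives

$$P_l'(1)=\frac{\Lambda_l}d,\qquad P_l''(1)=\frac{\Lambda_l(\Lambda_l-d)}{d(d+2)}.$$

The polynomial $\Phi$ is a multiple of the Jacobi polynomial $P_J^{(d/2,\,d/2-1)}$ [24, (4.5.3)], so $\Phi'(1)=J(J+d)/(d+2)$. Under the weights $N_j/D_J$, the variable $\Lambda_j$ therefore has mean $\bar\Lambda\ge\Lambda_J\,d/(d+2)$. Its variance satisfies $\mathcal V\le\bar\Lambda(\Lambda_J-\bar\Lambda)\le2\Lambda_J^2/d$.

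Differentiating $\Phi^3$ twice at $1$ shows that, under $(\pi_l)$, the variable $\Lambda_l$ has mean $3\bar\Lambda\ge2\Lambda_J$ and variance

$$3\mathcal V+12\bar\Lambda^2/d\le18\Lambda_J^2/d.$$

Chebyshev's inequality gives $\sum_{l\le J}\pi_l\le18/d$. $\square$

### 6.3 Proof of Theorem 1(i)

Define $s_{ij}$ by $x_i\cdot x_j=\tau(s_{ij})$. These variables are uniform on $[0,n]$, and are independent along the edges of any tree. We treat this model and the independent model of Section 3.3 together, using the usual truncation for Lévy matrices [4, 8].

Fix $S>1$. Removing the edges with $s_{ij}<1/S$ has expected rank at most $n/S$. Removing those with $s_{ij}>S$, together with their share of the centring, costs at most $((1+u^2)\int_S^\infty k^2)^{1/2}+o(1)$ in (10). Apart from the convergent shift $u\int_1^Sk$, what remains is

$$M_S=\sum_{i<j}k(s_{ij})\mathbf 1_{1/S\le s_{ij}\le S}\,\big(e_ie_j^\top+e_je_i^\top-ue_ie_i^\top-ue_je_j^\top\big).$$

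Its edge weights are bounded uniformly in $d$.

Expand $n^{-1}\mathbb E\operatorname{Tr}M_S^\ell$. A sequence of $\ell$ edges contributes only if consecutive edges meet, so the edges form a connected graph. Up to relabelling there are at most $(2\ell+2)^\ell$ such sequences. By bounding each term on a spanning tree, we see that the moment is at most $(C\ell)^\ell$ in absolute value, where $C$ does not depend on $d$ or $\ell$.

If the graph is a tree with edge multiplicities $r_e$, its contribution tends to a fixed coefficient times $\prod_e\int_{1/S}^Sp^{r_e}$. This limit is the same in both models.

Otherwise, choose a spanning tree and one further edge. Given that $s_e\le S$ on the tree, the probability that $s_e\le S$ on the further edge tends to zero. This is Lemma 4 in the geometric model, and the probability equals $S/n$ in the independent one. Such graphs therefore contribute $o(1)$.

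By Carleman's criterion, the two truncated models have the same limit. The truncation bounds show that these limits form a Cauchy family as $S\to\infty$, and that both untruncated models converge to its limit. $\square$

### 6.4 A resolvent estimate

Equation (2) is usually derived from concentration of quadratic forms with arbitrary bounded matrices. The next proposition uses only fourth moments of convolution powers of the kernel.

For a bounded function $f$, write $T=T_f$, $f_r=T^rf$ and $\sigma_r=n\langle f_rf\rangle$. Let $V$ be a real random function on $S^d$, independent of the data. Let $A$ have off-diagonal entries $f(x_i\cdot x_j)$ and diagonal entries $V(x_i)$.

**Proposition 6.** *Assume $\|f\|_2\le1$, $\|T\|\le1$, and $\|f_r\|_4\to0$ for each $r\ge0$. Fix $z,g_0,\chi\in\mathbb C$ with $\eta=\operatorname{Im}z\ge10$, $|g_0|\le1/\eta$ and $\operatorname{Im}\chi\ge0$. Put $g(y)=(V(y)-z-\chi)^{-1}$. Suppose that*

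*(a) $\sum_{r\ge0}(-1)^rg_0^{r+1}\sigma_r\to\chi$;*

*(b) either $g\equiv g_0$, or else $\|T\|\to0$ and $n\int f(x\cdot y)^2(g(y)-g_0)\,\omega(dy)\to0$ in probability, for an independent uniform point $x$.*

*Then $R=(A-z)^{-1}$ satisfies $\mathbb E|R_{11}-g(x_1)|\to0$.*

*Proof.* Define

$$w^r=(f_r(x\cdot x_j))_{j\le n},\qquad w=w^0,\qquad Q_r=(w^r)^\top Rw.$$

The variable $|w^r|^2$ has mean at most one and variance at most $\|f_r\|_4^4$. Hence $|w^r|\le2$ with probability tending to one, and $|w^r|^4$ and $|Q_r|^2$ are uniformly integrable.

*Step 1: removing one point.* Let $R^{(j)}$ be the resolvent of the minor without index $j$, padded with zeros. A superscript $(j)$ means that $R$ is replaced by $R^{(j)}$. Let $c_j$ be the $j$th column of $A$, and put

$$\chi_j=c_j^\top R^{(j)}c_j,\qquad \xi_j=c_j^\top R^{(j)}w.$$

The Schur complement formulas give

$$R_{jj}^{-1}=V(x_j)-z-\chi_j,\qquad (Rw)_j=R_{jj}(w_j-\xi_j),\qquad Q_r-Q_r^{(j)}=(Rw^r)_j(w_j-\xi_j).\tag{14}$$

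Condition on $V$ and the points $x_l$ with $l\neq j$. Off the coordinate $j$, the vectors $c_j$ and $w$ are then independent, with common second moment matrix $\Gamma_{ll'}=f_1(x_l\cdot x_{l'})/n$. Since $f_1(1)\le1$ and $\|f_1\|_2\le1$,

$$\mathbb E|\xi_j|^2\le\eta^{-2}\,\mathbb E\|\Gamma\|_F^2\le\frac{2}{n\eta^2}.$$

By Cauchy–Schwarz and (14),

$$\sum_j\mathbb E|\xi_j|^2\le1,\qquad\sum_j\mathbb E|Q_r-Q_r^{(j)}|\le1.\tag{15}$$

Set $\Delta=\|\chi_1-\chi\|_{L^2}$. The variable $\chi_1$ has the same law as $Q_0^{(1)}$. By (15), exchangeability and uniform integrability, $\Delta$ is bounded and

$$\Delta=\|Q_0-\chi\|_{L^2}+o(1).\tag{16}$$

*Step 2: a recursion.* Write $g_j=g(x_j)$. From (14),

$$Q_r=\sum_jw_j^rg_jw_j-\sum_jw_j^rg_j\xi_j+\mathcal E,\qquad\mathcal E=\sum_jw_j^rg_j(\chi_j-\chi)(Rw)_j.$$

We have $|\mathcal E|\le\eta^{-2}|w|Y$, where $Y^2=\sum_j(w_j^r)^2|\chi_j-\chi|^2$. Integrating first over $x$ gives $\mathbb EY^2\le\Delta^2$.

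Given $x$ and $V$, the first sum has independent terms and variance at most $\|f_r\|_4^2\|f\|_4^2$. By (b), it equals $g_0\sigma_r+o(1)$ in $L^1$. In the second case of (b), for $r\ge1$, this follows from $\|f_r\|_2\le\|T\|$.

Let $\mathbb E_j$ denote integration over $x_j$, and put $\phi(y)=g(y)f_r(x\cdot y)$. Then

$$\mathbb E_j[w_j^rg_j\xi_j]=\frac1n\sum_l(T\phi)(x_l)\,(R^{(j)}w)_l.$$

If $g\equiv g_0$, this equals $g_0Q_{r+1}^{(j)}/n$. If $\|T\|\to0$, its $L^1$ norm is at most $\|T\|/n$, and $Q_{r+1}\to0$ in $L^1$ as well. In both cases its sum over $j$ is $g_0Q_{r+1}+o(1)$ in $L^1$.

With $\zeta_j=(1-\mathbb E_j)[w_j^rg_j\xi_j]$, we have shown that

$$W_r:=Q_r+g_0Q_{r+1}-g_0\sigma_r=\mathcal E-\sum_j\zeta_j+o(1)\quad\text{in }L^1.\tag{17}$$

*Step 3: testing the recursion.* As in Stein's method, we multiply (17) by a bounded function of $W_r$. Let $\psi(W)=\overline W/\max(1,|W|)$, which is $1$-Lipschitz.

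Since $W_r^{(j)}$ does not depend on $x_j$, we have $\mathbb E[\zeta_j\psi(W_r^{(j)})]=0$. The differences $B_j=|\psi(W_r)-\psi(W_r^{(j)})|$ satisfy $B_j\le2$, and $\sum_j\mathbb EB_j\le2$ by (15). Hölder's inequality, used twice, gives

$$\Big|\mathbb E\,\psi(W_r)\sum_j\zeta_j\Big|\le\Big(\sum_j\mathbb E|\zeta_j|^{4/3}\Big)^{3/4}\Big(\sum_j\mathbb EB_j^4\Big)^{1/4}\le4\|f_r\|_4\Big(\sum_j\mathbb E|\xi_j|^2\Big)^{1/2}\to0.$$

Because $\eta\ge10$, we have $|W_r|\le1$ with probability tending to one. Uniform integrability and the bound on $\mathcal E$ now give

$$\mathbb E|W_r|^2=\mathbb E[W_r\psi(W_r)]+o(1)\le2\eta^{-2}\Delta\,\|W_r\|_{L^2}+o(1).$$

Thus $\|W_r\|_{L^2}\le2\eta^{-2}\Delta+o(1)$ for each $r$.

*Step 4: contraction.* For every $\ell$,

$$Q_0=\sum_{r<\ell}(-g_0)^r(g_0\sigma_r+W_r)+(-g_0)^\ell Q_\ell.$$

Use (a) and (16), and let first $d$ and then $\ell$ tend to infinity. We obtain

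$$\limsup\Delta\le\frac{2\eta^{-2}}{1-1/\eta}\,\limsup\Delta.$$

Hence $\Delta\to0$. Finally, $|R_{11}-g(x_1)|\le\eta^{-2}|\chi_1-\chi|$. $\square$

### 6.5 Proof of Theorem 1(ii)

*Step 1: truncation in both spaces.* Choose $S\to\infty$ so slowly that $(0,S]$ carries a vanishing fraction of $\int k^2$ and of $\int\hat k^2$. A nonnegative nonincreasing function with unit $L^2$ norm is at most $s^{-1/2}$ at $s$.

Let $f^\flat$ be $K/v$ with its values above $S^{-1/2}$ replaced by zero. Let $f^\sharp$ be $K/v$ with its eigenvalues $\theta_j$ above $S^{-1/2}$ replaced by zero. Both are within $o(1)$ of $K/v$ in $\|\cdot\|_2$. Put $\epsilon=S^{-1/2}+\|f^\flat-f^\sharp\|_2$, which tends to zero.

Let $f^*$ be the part of the expansion (4) of $f^\flat$ on which $|\theta_j^\flat|>2\epsilon$. On these degrees, $|\theta_j^\flat|\le2|\theta_j^\flat-\theta_j^\sharp|$. Therefore

$$\|f^*\|_2\le2\epsilon,\qquad\|f^*\|_\infty\le\|f^*\|_2^2/(2\epsilon)\le2\epsilon.$$

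Normalize $f^\flat-f^*$ and call the result $f$. Then

$$\|f\|_2=1,\qquad\|f\|_\infty\to0,\qquad\|T_f\|\to0,\qquad\|f-K/v\|_2\to0.$$

By (11), it suffices to study $M[f]$. Clearly $\|f\|_4\to0$. For $r\ge1$, we have $\|f_r\|_\infty\le1$ by Cauchy–Schwarz and $\|f_r\|_2\to0$, so $\|f_r\|_4\to0$ too.

*Step 2: decoupling the diagonal.* For independent entries, the diagonal of a Laplacian can be replaced by an independent one [9]. Here we achieve this by exchanging points. Let $x_1',\dots,x_n'$ be a second independent sample, and put

$$V(y)=-u\sum_l\big(f(y\cdot x_l')-\langle f\rangle\big).$$

Include the term $l=i$ in the sum defining $M[f]_{ii}$, at a cost $O(\|f\|_\infty)$. Then, for $j=1,\dots,n$ in turn, replace the summand $f(x_i\cdot x_j)$ by $f(x_i\cdot x_j')$ in every diagonal entry. The final matrix is the matrix $A$ of Proposition 6.

The $j$th step is a diagonal perturbation $B$ with $\|B\|\le2|u|\|f\|_\infty$. It does not change the law of the minor without index $j$. The derivative of $\operatorname{Tr}R-\operatorname{Tr}R^{(j)}$ in the direction $B$ is

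$$-\operatorname{Tr}B\big(R^2-(R^{(j)})^2\big).$$

The matrix in parentheses has rank at most two and norm at most $2/\eta^2$. Each step thus changes $\mathbb E\operatorname{Tr}R$ by at most $8|u|\|f\|_\infty/\eta^2$. The total change in $n^{-1}\mathbb E\operatorname{Tr}R$ is $o(1)$.

*Step 3: the limit.* Let $g_0$ be the Stieltjes transform of $\mathcal S_u$ at $z$, and take $\chi=g_0$. Condition (a) holds because $\sigma_0=1$ and $|\sigma_r|\le\|T\|^r$.

To check (b), let $y,y'$ be independent given $x$, each with density $nf(x\cdot y)^2$. Their joint density is at most $n\|f\|_4^4$, so

$$\mathbb Ef_1(y\cdot y')^2\le\|f\|_4^4\,\|f_1\|_2^2\to0.$$

Given $y$ and $y'$, the covariance of $V(y)$ and $V(y')$ is $u^2f_1(y\cdot y')+o(1)$, and their variances tend to $u^2$. Their summands are uniformly small. By the central limit theorem, they converge jointly to two independent $\mathcal N(0,u^2)$ variables. Equation (5) then gives

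$$\mathbb E\big[(g(y)-g_0)\overline{(g(y')-g_0)}\big]\to0.$$

This is the second moment of the expression in (b), so (b) holds.

In the same way, $\mathbb Eg(x_1)\to g_0$. Proposition 6 gives $\mathbb ER_{11}\to g_0$ for all $z$ with $\operatorname{Im}z\ge10$, which implies weak convergence to $\mathcal S_u$. $\square$

### 6.6 Proof of Theorem 1(iii) and (iv)

Fix a large $S$. Let $f$ be the part of the expansion of $K/\hat a$ on the degrees with $n/S<D_j\le nS$. These degrees occupy an interval $(s_-,s_+]$ of the momentum profile.

They are at least of order $d$, because $\liminf\alpha>0$. By (3), the adjacent ratios $D_{j+1}/D_j$ are therefore eventually bounded by a constant $C$ independent of $S$. Thus $s_-\in[1/(CS),1/S]$ and $s_+\in[S/C,S]$. Passing to a subsequence, we may assume that $s_\pm$ converge.

The lower degrees contribute a matrix of rank at most $n/S$, minus the scalar $\int_0^{s_-}\hat k$. The higher degrees are controlled by (11). Hence

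$$\operatorname{dist}\Big(\mu\Big(M/\hat a+\int_0^1\hat k\Big),\ \mu\Big(M[f]+\int_{s_-}^1\hat k\Big)\Big)\le\frac1S+\Big(\int_{S/C}^\infty\hat k^2\Big)^{1/2}.\tag{18}$$

The norms $\|T_f\|$ and $\|f\|_2$ are bounded. Lemma 5 gives $\|f_r\|_4\to0$ for each $r$, and

$$\sigma_r=\int_{s_-}^{s_+}\hat k^{\,r+2}=\int_{s_-}^{s_+}p^{\,r+2}+o(1).$$

After a fixed rescaling, Proposition 6 applies with $V=0$. We take for $g_0$ the Stieltjes transform of the freely infinitely divisible law defined, with the limiting endpoints, by

$$-\frac1{g_0}=z+\chi,\qquad\chi=\int_{s_-}^{s_+}\frac{p^2g_0}{1+pg_0}\,ds.$$

Here $\operatorname{Im}\chi\ge0$ and $g\equiv g_0$, and (a) follows from the geometric series.

The second measure in (18) therefore converges to the law defined by (6) with the integral restricted to $(s_-,s_+]$. As $S\to\infty$, this law tends to $\mathcal F[p]$, by the continuity stated in Section 3.3. The limit superior of the right side of (18) tends to zero. Since the argument applies within every subsequence, this proves (iii).

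For (iv), Fatou's lemma gives $\int\hat k^2\to\infty$, so $\hat a/v\to0$. For each $\delta\in(0,1)$,

$$\frac{\hat a}v\int_0^1\hat k\le\sqrt\delta+\frac{\hat a}v\,\hat k(\delta),$$

so the centring in (iii) is also negligible at scale $v$. The density of states of the off-diagonal part of $M/v$ thus tends to a point mass at zero. This part is the sum of a matrix of expected rank $o(n)$ and a matrix of norm $o(1)$, and (10) allows us to discard it.

Each centred diagonal entry has variance tending to $u^2$, because $n\lambda_0^2/v^2\to0$. Its summands satisfy Lindeberg's condition, because $k$ is spread. It therefore converges in law to $\mathcal N(0,u^2)$. $\square$

## 7. Analysis of the Gaussian kernel

### 7.1 The position profile

By (12), $-\Omega'(\tau)/\Omega(\tau)=d\,\bar t(\tau)/(1-\tau^2)$. This quantity increases with $\tau$, because the density of the overlap is log-concave. Hence $\log k$ is concave in $\log s$. By (13),

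$$-\frac{d\log k}{d\log s}=\frac{1-\tau(s)^2}{h^2\,\bar t(\tau(s))}\to\frac1m$$

locally uniformly, so $k(s)\to s^{-1/m}$.

For each $\delta>0$ and all large $d$, concavity gives

$$k(s)\le s^{-1/m-\delta}\quad(s\le1),\qquad k(s)\le s^{-1/m+\delta}\quad(s\ge1).\tag{19}$$

If $m<2$, the second bound shows that $k$ is condensed. If $m>2$, then $\int_0^Sk^2$ is bounded for each $S$, while $\int_0^\infty k^2\to\infty$ by Fatou's lemma. In that case $k$ is spread. This is the REM transition for the squared kernel.

### 7.2 The two thresholds

If $\alpha$ has a finite limit, then $h$ and $\kappa$ converge, so $\hat m$ exists. Solving $m=2$ and $\hat m=2$ in (7) gives (9). Now

$$H'(\kappa)=\log(1+1/\kappa)>\frac2{1+2\kappa},$$

so $e^\alpha>1+2\kappa$ and $h_L<h_F$. Since $m$ increases with $h$ and $\hat m$ decreases, they cannot both be at most two.

If $\alpha\to\infty$, then $\kappa\sim e^{\alpha-1}$ and $h^2\sim me^{-2\alpha}$. Hence $\hat m=\lim(\kappa h)^{-2}=e^2/m$, and $m\hat m>4$.

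### 7.3 The momentum profile

The coefficient $\lambda_j$ is proportional to the Bessel function $I_{j+\nu}(X)$, where $\nu=(d-1)/2$ and $X=d/h^2$. The bounds of Amos [1] state that, for $b\ge0$ and $X>0$,

$$\operatorname{arsinh}\frac bX\le\log\frac{I_b(X)}{I_{b+1}(X)}\le\operatorname{arsinh}\frac{b+1}X.\tag{20}$$

Thus $\epsilon_j=\log(\lambda_j/\lambda_{j+1})$ is positive and nondecreasing. By (3),

$$\delta_j=\log\frac{D_{j+1}}{D_j}=\log\Big(1+\frac2{2j+d}\Big)+\log\Big(1+\frac{d-1}{j+1}\Big)$$

is decreasing. The points $(\log D_j,\log\lambda_j)$ therefore lie on a concave polygon.

Stirling's formula gives $\log D_j=dH(j/d)+O(\log d)$, uniformly in $j$. Whenever $D_j/n$ stays in a compact subset of $(0,\infty)$, we thus have $j\sim\kappa d$, and

$$\delta_j\sim\log(1+1/\kappa),\qquad\epsilon_j\sim\operatorname{arsinh}\big((\kappa+\tfrac12)h^2\big),\qquad\epsilon_j/\delta_j\to1/\hat m.$$

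If $\alpha\to\infty$, the steps $\delta_j$ vanish and $\hat k(s)\to s^{-1/\hat m}$. If $\alpha$ stays finite and $D_J/n\to\varphi$, then $D_{J+i}/n\to\varphi q^i$ and $\lambda_{J+i}/\lambda_J\to q^{-i/\hat m}$. This gives (8).

The staircase $\hat k$ lies below the rescaled polygon, extended horizontally to the left, and $D_J/n$ is bounded. So (19) holds for $\hat k$ and $\hat m$, up to a constant factor. As in Section 7.1, $\hat k$ is spread when $\hat m>2$. When $\hat m<2$, it is condensed along the stated subsequences, and $\int_0^1p^2=\infty$.

Finally, $h$ is bounded, so $\epsilon_0$ is bounded by (20). Therefore

$$\frac{n\lambda_0^2}{v^2}\le\frac{\lambda_0^2}{N_1\lambda_1^2}=\frac{e^{2\epsilon_0}}{d+1}\to0.$$

Theorem 2 now follows from Theorem 1. $\square$

### 7.4 Proof of Corollary 3

Fix $d$, and place points with density $\rho$ on a $d$-dimensional sphere of radius $L\to\infty$. If the kernel is cut off at a finite range, the expansion of Section 6.3 writes each moment as a finite sum of integrals over clusters of bounded diameter. These integrals have the same limits on spheres as on periodic boxes, and the moments are bounded by $(C\ell)^\ell$. The bound (11), valid in both geometries, removes the cutoff. Thus $\mu_d$ exists and is the limit of the spherical densities of states.

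At fixed $d$, the scales $a,\hat a,v$ stay bounded away from zero as $L\to\infty$. Indeed, $a$, $v$ and $n\lambda_0$ have positive limits. Moreover, (20) with $X=L^2/h^2$ and $J=O(L)$ shows that $\log(\lambda_0/\lambda_J)$ is bounded.

We can therefore choose $L=L_d$ so large that $\alpha\to\infty$ and that the spherical density of states is within $1/d$ of $\mu_d$ after any of the normalizations of Theorem 1.

Rescaling the sphere to radius $\sqrt d$ replaces $h^2$ by $dh^2/L^2$. Since $n\sim\rho|S^d|L^d$ and $|S^d|^{2/d}\sim2\pi e/d$, the first limit in (7) equals $\lim2\pi e\,h^2\rho^{2/d}=m$. Theorem 2 applies. $\square$
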